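# Sparse expansion helps retrieval but not distance preservation: tight bounds per active neuron

Claude

*Autonomous unpublished manuscript*

**The fly's olfactory circuit represents an input by $k$ active cells out of a much larger number $m$. We determine, up to constant factors, what this expansion gains over a dense code of length $k$. Consider data-independent tags of normalized inputs, ranked by Euclidean distance, that must place a neighbor at distance $1/c$ ahead of $n$ items at distance at least 1. For $c$ above an absolute constant, the largest possible $\ln n$ is of order $c^2+k\min\{c^2,\ln(cm/k)\}$. Each active cell thus contributes $\ln c$ in the best contraction, linear or not, and $c^2$ in the best expansion. The fly's circuit attains the latter rate when $k$ exceeds a constant and its expansion and fan-in are chosen according to $c$. For preserving all distances, expansion gains nothing in the worst case. For large $n$ and $(\ln n)^2/\sqrt n\le\varepsilon\le1$, some $n$-point Euclidean sets need $\Omega(\varepsilon^{-2}\ln(\varepsilon^2n))$ nonzero coordinates in some tag to reach distortion $1+\varepsilon$, however large the ambient dimension. This extends the optimality of the Johnson–Lindenstrauss lemma from dimension to sparsity.**

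Dasgupta, Stevens and Navlakha (*1*) read the fly's olfactory circuit as a hash function. The circuit normalizes its input, sends it through a sparse binary random matrix to $m$ Kenyon cells, and silences all but the $k$ most active. The resulting vector is the input's *tag*. In their experiments, ranking a database by distance between tags retrieved neighbors better than ranking by $k$ dense random projections. A recent replication confirms this at short hash lengths, and finds that the advantage is per active cell and not per arithmetic operation (*2*).

The analysis in (*1*) covers the linear projection. It leaves open whether the advantage is a real property of expansion, which no better contraction could reproduce, and whether another sparse code could do much better than the fly. It also raises a question about Euclidean geometry. The Johnson–Lindenstrauss lemma (*3*) is optimal when one pays for every coordinate (*4, 5*). Can it be beaten if silent coordinates are free?

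**Our contributions.** We answer these questions for arbitrary nonlinear tags with arbitrary real entries.

1. We find the retrieval capacity of data-independent tags with $k$ nonzero entries out of $m$. The bound is tight up to a constant factor in the exponent, for all $k$ and $m$ and all sufficiently large approximation factors $c$ (Theorem 1).

2. We prove that the fly's circuit, including its sparse wiring and winner-take-all step, attains the optimal rate for suitable parameters (Theorem 2). For large $c$ and $n$, it needs fewer active cells than every contraction by a factor of order $c^2/\ln c$.

3. We prove that sparse expansions obey the same worst-case bounds as contractions when all distances must be preserved. This holds for distortions from $1+(\ln n)^2/\sqrt n$ to $n$, even if the map depends on the data (Theorem 3).

Table 1 summarizes the results. Complete proofs are in the Supplement.

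**Tags, retrieval and capacity.** For inputs we use the norm $\|x\|=(d^{-1}\sum_ix_i^2)^{1/2}$. The *normalized inputs* are

$$\mathcal X_d=\Big\{x\in\mathbb R^d:\ \sum_i x_i=0,\quad \|x\|=1,\quad \frac1d\sum_i e^{|x_i|/2}\le2\Big\}.$$

The last condition allows exponential tails, as in the fly's projection neurons: for a standardized exponential variable this moment is about 1.6. Balanced sign vectors also qualify.

Tags lie in $\Sigma(k,m)$, the set of vectors in $\mathbb R^m$ with at most $k$ nonzero entries. We allow $m=\infty$, and write $|\cdot|$ for the Euclidean norm. A *contraction* has $m=k$.

**Definition 1.** *A $(k,m)$-scheme specifies, for each $d$, a random map $z:\mathcal X_d\to\Sigma(k,m)$. It* retrieves among $n$ items at distances $(r,R)$ *if, for every $d$ and all $q,x,w_1,\dots,w_n\in\mathcal X_d$ with $\|q-x\|\le r$ and $\|q-w_i\|\ge R$,*

$$\Pr\big[\,|z(q)-z(x)|<|z(q)-z(w_i)|\text{ for all }i\,\big]\ge0.9 .$$

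*The* capacity $n^*(k,m,c)$ *is the supremum of the $n$ for which some $(k,m)$-scheme retrieves among $n$ items at distances $(1/c,1)$.*

As in (*1*), the map does not depend on the database, and items are ranked by the distance between tags.

The *fly's scheme* with fan-in $s$ works as follows. Each cell $j\le m$ samples indices $I_{j1},\dots,I_{js}$ from $\{1,\dots,d\}$ uniformly and independently, so a repeated index counts with multiplicity. Its response is

$$Y_j(x)=s^{-1/2}\sum_{l=1}^s x_{I_{jl}}.$$

The tag keeps the $k$ largest responses and zeroes the others. Ties are broken arbitrarily.

**Deriving the capacity of sparse tags.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Theorem 1.** *There is a constant $c_0$ such that, for all $c\ge c_0$ and $1\le k\le m\le\infty$ with $k$ finite,*

$$\ln n^*(k,m,c)\ \asymp\ c^2+k\,\min\Big\{c^2,\ \ln\frac{cm}{k}\Big\}.$$

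An active cell contributes $\ln c$ through its value and $\ln(m/k)$ through its identity. The total saturates at $c^2$, so expansion beyond $m/k=e^{\Theta(c^2)}$ brings no further gain in order. The leading term $c^2$ comes from using one coordinate to name a hash bucket.

**Theorem 2.** *There are constants $a,C>0$ with the following property. Let $0<r<R\le2$ and $\ell=\ln(m/k)$. If*

$$k\ge C,\qquad C/R^2\le\ell\le a/r^2,\qquad s\ge C\ell^3,$$

*then the fly's scheme retrieves among $\lfloor\exp(k\ell R^2/50)\rfloor$ items at distances $(r,R)$.*

Take $r=1/c$, $R=1$ and $\ell$ close to $ac^2$. The fly then handles $\exp(\Omega(kc^2))$ items. By Theorem 1, no scheme with $k$ active cells improves this exponent by more than a constant factor. The fan-in needed depends on neither the input dimension nor the size of the database. The two theorems immediately give the following separation.

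**Corollary 1.** *Let $c\ge c_0$ and $\ln n\ge C'c^2$, for a suitable constant $C'$. The least $k$ that permits retrieval among $n$ items at distances $(1/c,1)$ is $\Theta(\ln n/\ln c)$ for contractions and $\Theta(\ln n/c^2)$ for expansions. The fly's scheme attains the second bound.*

For example, let $c$ be a small constant multiple of $\sqrt{\ln n}$. Then the fly needs $O(1)$ active cells, while every contraction needs $\Omega(\ln n/\ln\ln n)$ coordinates.

The main difficulty is the upper bound on capacity. A real entry can hold unlimited information, and so can the index of a cell when $m=\infty$. Counting bits therefore proves nothing. We show instead that any successful tag places pairs of neighbors together in small sets of inputs, with limited overlap between the sets. The isoperimetry of the Boolean cube restricts how small those sets can be.

**Expansion does not help to preserve distances.** Let $k^*(n,D)$ be the least $k$ such that every $n$-point subset $X$ of a Euclidean space has a map $z:X\to\Sigma(k,\infty)$ with

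$$|u-v|\le|z(u)-z(v)|\le D\,|u-v|\qquad\text{for all }u,v\in X.$$

Here $z$ may depend on $X$ in any way.

**Theorem 3.** *For all sufficiently large $n$:*

*(a) if $(\ln n)^2/\sqrt n\le\varepsilon\le1$, then $k^*(n,1+\varepsilon)\asymp\varepsilon^{-2}\ln(\varepsilon^2n)$;*

*(b) if $2\le D\le n$, then $k^*(n,D)\asymp\ln n/\ln D$.*

The upper bounds are known and use contractions. Part (a) follows from Jain's dimension bound $O(\varepsilon^{-2}\ln(2+\varepsilon^2n))$ (*6*), or already from (*3*) when $\varepsilon\ge n^{-0.49}$. Part (b) follows from random projection (*3, 7*). Our contribution is the lower bounds.

These do not follow from the lower bounds on dimension. The hard set of Larsen and Nelson (*4*) consists of the origin, basis vectors, and normalized sums of $O(\varepsilon^{-2})$ basis vectors. It is already $O(\varepsilon^{-2})$-sparse. Our sets contain additional structure that forces many tags to put most of their energy on a shared set of $O(k)$ coordinates.

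**Discussion.** The benefit of expansion comes from discarding distances. The fly's tags make distant inputs look almost equally distant, and in return make it very unlikely that one of them looks close. Theorems 1 and 2 measure this benefit. Theorem 3 shows that it disappears when all distances must be kept.

Earlier analyses of the circuit studied its locality and the overlap of tags (*8–11*), or its power to approximate functions (*12*). Our single-cell estimates are sparse analogues of those for Gaussian threshold filters (*13, 14*). The use of cube isoperimetry goes back to lower bounds for hashing and near-neighbor search (*15–17*), which concern buckets or memory cells. The new step is to extract suitable sets from arbitrary real-valued tags. For this we adapt ideas from decompositions of doubling spaces (*18*), quorum clustering (*19*) and Stone's cone argument (*20*). Definition 1 is close to the nearest-neighbor-preserving embeddings of (*21*).

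The proof of Theorem 3(a) builds on the encoding method of (*4*), with randomized rounding as in (*5*) and a perceptron covering argument as in (*22*). Topological obstructions to embedding, which we use for part (b), appear in (*7, 23*). Lower bounds for sparse Johnson–Lindenstrauss transforms (*24*) concern a different quantity, the sparsity of the matrix.

Our resource is the number of active cells, and we claim no optimality in arithmetic cost or storage. The constants are large, so the theorems do not certify the fly's own parameters ($m=2000$, $s\approx6$). Capacity for $c$ near 1, and the least fan-in that attains the optimal rate, remain open.

**Table 1: Nonzero entries needed per tag, up to constant factors.** Parameter ranges are those of Corollary 1 and Theorem 3.

| Task | Contraction | Unlimited expansion |
|---|---|---|
| Retrieval among $n$ items, gap $c$ | $\ln n/\ln c$ | $\ln n/c^2$, attained by the fly |
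| All distances, distortion $1+\varepsilon$ | $\varepsilon^{-2}\ln(\varepsilon^2n)$ (known) | $\varepsilon^{-2}\ln(\varepsilon^2n)$ |
| All distances, distortion $D\ge2$ | $\ln n/\ln D$ (known) | $\ln n/\ln D$ |

## Supplement

The letter $C$ denotes a large absolute constant that may change between occurrences. Auxiliary notation is local to each section.

### S1. Two published inequalities

**Cramér's theorem** (*25*). Let $\Psi(t)$ be the probability that a standard normal variable exceeds $t$. Let $\xi_1,\dots,\xi_s$ be i.i.d. with mean 0, variance 1 and $\mathbb Ee^{|\xi_1|/B}\le2$. Then

$$\Pr\Big[s^{-1/2}\sum_l\xi_l>t\Big]=\Psi(t)\Big(1+O\Big(\frac{1+t^3}{\sqrt s}\Big)\Big)\qquad(0\le t\le a_Bs^{1/6}),$$

where $a_B>0$ and the implied constant depend only on $B$.

**Hypercontractivity** (*26*). Let $x$ be uniform on a Boolean cube, and obtain $y$ by flipping each bit independently with probability $(1-\alpha)/2$, where $0<\alpha<1$. We call this pair *$\alpha$-correlated*. Every real function $g$ satisfies $\mathbb E\,g(x)g(y)\le(\mathbb E|g|^{1+\alpha})^{2/(1+\alpha)}$. By Hölder's inequality, if $\Pr[g(x)\ne0]\le v$, then

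$$\mathbb E\,g(x)g(y)\le v^{\rho}\,\mathbb E g^2,\qquad\rho=\frac{1-\alpha}{1+\alpha}.\tag{1}$$

### S2. Analysis of the fly's circuit

Let $Y$ be the response of one cell. For a threshold $\theta$, put $f=\Psi(\theta)$ and $\theta_i=\theta+i/(100\theta)$.

**Lemma 1.** *There are constants $a_0,C>0$ such that the following hold whenever $\theta\ge C$, $s\ge C\theta^6$ and $q,x,w\in\mathcal X_d$.*

*(a) $\Pr[Y(x)>\theta_{-1}]\ge1.009f$, $\ 0.98f\le\Pr[Y(x)>\theta_1]\le0.992f$, and $\mathbb E(Y(x)-\theta)_+^2\le f$.*

*(b) If $\|q-x\|\le a_0/\theta$, then $\Pr[Y(q)>\theta_1,\ Y(x)>\theta_1]\ge0.97f$.*

*(c) If $\|q-w\|\ge R$ and $\theta'=\theta(1-R^2/64)$, then*

$$\Pr[Y(w)>\theta']\ge\tfrac12fe^{\theta^2R^2/128},\qquad\Pr[Y(q)>\theta',\ Y(w)>\theta']\le2fe^{-\theta^2R^2/16}.$$

*Proof.* The response is linear in the input. Let $v$ be a combination of two normalized inputs, with coefficients of absolute value at most 1001 and with $\sigma=\|v\|\in[1/2,2]$. By convexity, a random coordinate of $v/\sigma$ satisfies Cramér's condition with an absolute constant $B$. Hence, for $0\le t\le2\theta$, the probability $\Pr[Y(v)>t]$ is within a factor $1\pm10^{-4}$ of $\Psi(t/\sigma)$.

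For fixed $i$, the ratio $\Psi(\theta_i/\sigma)/f$ tends to $e^{-i/100}$ as $\theta\to\infty$ and $\theta^2(\sigma^2-1)\to0$. This gives the probability bounds in (a). Next, $\ln\mathbb Ee^{\theta Y(x)}\le\theta^2/2+O(\theta^3/\sqrt s)$. Since $u_+^2\le e^u$,

$$\mathbb E(Y(x)-\theta)_+^2\le\theta^{-2}\,\mathbb Ee^{\theta(Y(x)-\theta)}\le2\theta^{-2}e^{-\theta^2/2}\le f.$$

For (b), take $v=q+1000(q-x)$. Then $\|v\|^2=1+(10^3+10^6)\|q-x\|^2$. If $Y(q)>\theta_2$ and $Y(x)\le\theta_1$, then $Y(v)>\theta_{1002}$. For small $a_0$, this last event has probability at most $0.001f$. Subtract this from $\Pr[Y(q)>\theta_2]\ge0.979f$.

For (c), we use the fact that $\Psi(t)e^{t^2/2}$ is decreasing. The first bound follows because $\theta^2-\theta'^2\ge\theta^2R^2/64$. For the second, take $v=(3q+w)/4$, so that

$$\sigma^2=1-\tfrac3{16}\|q-w\|^2\in[\tfrac14,\,1-\tfrac3{16}R^2].$$

The joint event implies $Y(v)>\theta'$. As $R\le2$, we have $\theta'^2/\sigma^2\ge\theta^2(1-R^2/32)(1+3R^2/16)\ge\theta^2(1+R^2/8)$, which gives the bound. ∎

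*Proof of Theorem 2.* Choose $\theta$ with $f=k/m$. For large $\ell$ we have $\ell\le\theta^2\le2\ell$. With suitable $a$ and $C$, Lemma 1 therefore applies, and $\theta R$ exceeds any desired constant. Let $W(x)$ be the set of winning cells for $x$.

The cells are independent. By Lemma 1(a,b) and the inequalities of Chebyshev and Markov, the following hold together with probability at least 0.96:

- each of $q,x$ has at least $k$ responses above $\theta_{-1}$ and at most $k$ above $\theta_1$;
- at least $0.9k$ cells respond above $\theta_1$ to both;
- each of $q,x$ satisfies $\sum_j(Y_j-\theta)_+^2\le100k$.

In this event $|W(q)\cap W(x)|\ge0.9k$. Each of the two tags is within $11\sqrt k$ of $\theta$ times the indicator vector of its winners. Thus

$$|z(q)-z(x)|\le\theta\sqrt{0.2k}+22\sqrt k<\tfrac12\theta\sqrt k.$$

In the same event, any $w$ with $|W(q)\cap W(w)|<k/2$ has $|z(q)-z(w)|\ge\theta_{-1}\sqrt{k/2}>\frac12\theta\sqrt k$.

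Now let $\|q-w\|\ge R$. If $|W(q)\cap W(w)|\ge k/2$, then either one of $q,w$ has fewer than $k$ responses above $\theta'$, or at least $k/2$ cells respond above $\theta'$ to both. By Lemma 1(c), the expected number of responses above $\theta'$ is at least $8k\theta^2R^2$ for each input. The expected number common to both is at most $2ke^{-\theta^2R^2/16}$. Chernoff bounds give

$$\Pr\big[|W(q)\cap W(w)|\ge k/2\big]\le2e^{-k\theta^2R^2}+\big(4e^{1-\theta^2R^2/16}\big)^{k/2}\le0.05\,e^{-k\ell R^2/50}.$$

A union bound over the items finishes the proof. ∎

*Proof of the lower bound in Theorem 1.* We use three schemes.

First, take $\theta=a_0c$ and an infinite sequence of independent cells. Let $z(x)\in\mathbb R$ be the index of the first cell whose response exceeds $\theta_1$. Two inputs get the same tag with probability $\Pr[\text{both exceed}]/\Pr[\text{either exceeds}]$. By Lemma 1, this is at least 0.95 for a near pair and at most $3e^{-\theta^2/16}$ for a far pair. Hence $\ln n^*\gtrsim c^2$, even with $k=m=1$.

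Second, take $k$ Gaussian projections, scaled so that $|z(q)-z(x)|$ is distributed as $\|q-x\|\chi_k$. We have $\Pr[\chi_k\ge5\sqrt k]\le0.04$ and $\Pr[\chi_k\le5\sqrt k/c]\le(25e/c^2)^{k/2}$. Hence $\ln n^*\gtrsim k\ln c$.

Third, suppose that $k$ and $\ln(m/k)$ both exceed a large constant. Theorem 2, applied with $\min\{m,\lfloor ke^{ac^2}\rfloor\}$ cells, gives

$$\ln n^*\gtrsim k\min\{c^2,\ln(m/k)\}.$$

If $k$ or $\ln(m/k)$ is below that constant, this bound already follows from the first or second scheme. Averaging the three bounds proves the claim. ∎

### S3. The upper bound on capacity

Suppose a scheme retrieves among $n>5$ items at distances $(1/c,1)$. Identify the cube $\Omega=\{\pm1\}^{d'}$ with a subset of $\mathcal X_{2d'}$ through $u\mapsto(u,-u)$. Let $\mu$ be the uniform measure on $\Omega$.

Let $(x,y)$ be $\alpha$-correlated with $\alpha=1-1/(4c^2)$, so that $\rho\ge1/(8c^2)$. Let $w_1,\dots,w_n$ be independent and uniform. For large $d'$, with probability at least 0.99, we have $\|x-y\|\le1/c$ and $\|x-w_i\|\ge1$ for all $i$. We can therefore fix a map $z$ that ranks $y$ first for the query $x$ with probability at least 0.89.

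Put $\delta=5/n$. Let $\gamma(x)$ be the least radius for which

$$\mu\{w:|z(w)-z(x)|\le\gamma(x)\}>\delta.$$

If $|z(x)-z(y)|\ge\gamma(x)$, then $y$ is ranked first with probability at most $(1-\delta)^n\le e^{-5}$. So $|z(x)-z(y)|<\gamma(x)$ with probability at least 0.88. Call a pair *mutual* if

$$|z(x)-z(y)|<\min\{\gamma(x),\gamma(y)\}.$$

Since $(x,y)$ is exchangeable, it is mutual with probability at least $3/4$. The next two lemmas together give the upper bound in Theorem 1.

**Lemma 2.** *If $m$ is finite, then $\ln(1/\delta)\lesssim c^2+k\ln(cm/k)$.*

*Proof.* The triangle inequality gives $|\gamma(x)-\gamma(y)|\le|z(x)-z(y)|$. So in a mutual pair the two radii are positive and differ by a factor less than 2. Partition $(0,\infty)$ into intervals $[b,4b)$, with $b$ ranging over either the even or the odd powers of 2. For one of these two partitions, with probability at least $3/8$, the pair is mutual and both radii lie in the same interval. Fix that partition.

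Let $\Omega_b=\{x:\gamma(x)\in[b,4b)\}$. Choose a maximal set $P_b\subset z(\Omega_b)$ with pairwise distances at least $b$. Put

$$L=c^2+5,\qquad V=\binom mk(2L+3)^k,\qquad\beta=\frac{\ln(2V)}{2c^2}.$$

A volume bound in each coordinate subspace shows that a ball of radius $(L+1)b$ contains at most $V$ points of $P_b$. For $p\in P_b$, define

$$g_{b,p}(x)=e^{-\beta|z(x)-p|/b}\quad\text{if }x\in\Omega_b\text{ and }|z(x)-p|\le Lb,$$

and $g_{b,p}(x)=0$ otherwise. The open balls of radius $b$ around $P_b$ cover $z(\Omega_b)$, and each has preimage of measure at most $\delta$. So each $g_{b,p}$ has support of measure at most $V\delta$. Also, $Z(x)=\sum_pg_{b,p}(x)^2\ge e^{-2\beta}$ on $\Omega_b$.

Let $\Phi(x)$ be the nonnegative unit vector with coordinates $g_{b,p}(x)/\sqrt{Z(x)}$. Set $\Phi(x)=0$ if $\gamma(x)=0$.

Take a mutual pair in $\Omega_b$, ordered so that $Z(x)\ge Z(y)$. Its tags are within $4b$ of each other. Hence $g_{b,p}(y)\ge e^{-4\beta}g_{b,p}(x)$ whenever $|z(x)-p|\le(L-4)b$. The remaining $p$ contribute at most $Ve^{-2\beta(L-4)}=e^{-2\beta}/2\le Z(x)/2$ to $Z(x)$. It follows that $\langle\Phi(x),\Phi(y)\rangle\ge e^{-4\beta}/2$.

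Apply (1) to each coordinate of $\Phi$ and sum:

$$\tfrac3{16}e^{-4\beta}\le\mathbb E\langle\Phi(x),\Phi(y)\rangle\le(V\delta)^\rho.$$

Thus $\ln(1/\delta)\le\ln V+8c^2(4\beta+2)\le17\ln(2V)+16c^2$. Finally, $\ln(2V)\lesssim k\ln(cm/k)$. ∎

**Lemma 3.** *For every $m\le\infty$, we have $\ln(1/\delta)\lesssim kc^2$.*

*Proof. Step 1: reduction to $k+1$ coordinates.* Label each tag coordinate independently and uniformly by $+$, $-$ or $*$. Call $x$ *retained* if every nonzero entry of $z(x)$ at an unstarred coordinate has the sign of its label. For retained $x$, define:

- $S(x)$, the starred part of the support of $z(x)$;
- $p(x)$, the restriction of $z(x)$ to $S(x)$;
- $h(x)$, the squared norm of the remainder of $z(x)$.

Let $\Omega_S$ be the set of retained points with $S(x)=S$. The remainders of two retained points have nonnegative inner product. So for $x,w\in\Omega_S$,

$$|z(x)-z(w)|^2\le|p(x)-p(w)|^2+h(x)+h(w),\tag{2}$$

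with equality if the remainders have disjoint supports.

Call $x,y$ *partners* if they are mutual, lie in the same $\Omega_S$, and have remainders with disjoint supports. A mutual pair is a pair of partners if its common support is starred and its other nonzero coordinates are labeled by their signs. This happens with probability at least $9^{-k}$. Fix a labeling for which the correlated pair is a pair of partners with probability at least $\frac34\,9^{-k}$.

For partners $x,y\in\Omega_S$, in either order, (2) and mutuality show that

$$\Lambda(x,y)=\{w\in\Omega_S:\ |p(w)-p(x)|^2+h(w)\le|p(y)-p(x)|^2+h(y)\}$$

has measure at most $\delta$.

*Step 2: greedy clustering.* Fix $S$. A *box of radius $\sigma$* is a set of the form

$$\{w\in\Omega_S:\ |p(w)-p_0|\le\sigma,\ \ |h(w)-h_0|\le\sigma^2\}.$$

Delete the points lying in radius-zero boxes of measure greater than $\delta$. They have no partners, because $\Lambda(x,y)$ contains the radius-zero box of $y$. Let $U_1$ be the set that remains.

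While $\mu(U_i)>\delta$, choose a box $B_i$ of least radius with $\mu(B_i\cap U_i)>\delta$. The least radius is attained because $\Omega$ is finite, and it is positive. Put $A_i=B_i\cap U_i$ and $U_{i+1}=U_i\setminus A_i$. There are at most $\mu(\Omega_S)/\delta$ steps.

Let $A_i^+$ consist of $A_i$ and all points of $U_i$ that have a partner in $A_i$. We claim that

$$\mu(A_i^+)\le C^k\delta.\tag{3}$$

Translate and rescale $p$ and $h$ so that $B_i=\{|p|\le1,\ |h|\le1\}$. This leaves the sets $\Lambda(x,y)$ unchanged.

Suppose $y$ has a partner $x\in A_i$. Every $w\in A_i$ satisfies $|p(w)-p(x)|^2+h(w)\le5$. But $A_i\not\subset\Lambda(x,y)$, since $\mu(A_i)>\delta$. Hence $h(y)<5$. We divide $A_i^+$ into three parts.

(i) *Points with $|p|\le10$ and $-500\le h<5$.* These include $A_i$. They are covered by $C^k$ boxes of radius $1/2$. By minimality, each such box meets $U_i$ in measure at most $\delta$.

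(ii) *Points with $|p|\le10$ and $h<-500$.* Take one such point $y$, with partner $x\in A_i$. Every $w$ in this part has $|p(w)-p(y)|^2+h(w)<-100<h(x)$. So the whole part lies in $\Lambda(y,x)$.

(iii) *Points with $|p|>10$.* Split these by the direction of $p$ into at most $7^k$ groups, within which unit directions have inner product at least $3/4$. In one group, let $y$ maximize $P=|p(y)|$, and let $x\in A_i$ be a partner of $y$. Every $w$ in the group satisfies

$$|p(w)-p(y)|^2+h(w)\le P^2-\tfrac12P|p(w)|+5\le P^2-2P\le|p(x)-p(y)|^2+h(x).$$

So the group lies in $\Lambda(y,x)$. This proves (3).

*Step 3: isoperimetry.* Collect all the sets $A_i^+$ and the final leftover sets, over all $S$. Every pair of partners lies in one of these sets: consider the first step, if any, that removes either member. Each set has measure at most $C^k\delta$, and their measures sum to at most $C^k+1$. Applying (1) to their indicator functions gives

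$$\tfrac34\,9^{-k}\le(C^k+1)(C^k\delta)^\rho .$$

Hence $\ln(1/\delta)\lesssim k/\rho\lesssim kc^2$. ∎

### S4. The lower bound in Theorem 3(b)

Let $X$ be a $\zeta$-net of the unit sphere $S^{4k}\subset\mathbb R^{4k+1}$, where $\zeta=1/(4D)$. We may take $|X|\le(9D)^{4k+1}$. Suppose $z:X\to\Sigma(k,m)$ has distortion $D$. We may assume that $m$ is finite and exceeds $2k$. By Kirszbraun's theorem, $z$ extends to a $D$-Lipschitz map $F:S^{4k}\to\mathbb R^m$.

For $v\in\mathbb R^m$, let $\theta(v)$ be the $(2k+1)$-st largest absolute entry, and set

$$W(v)_i=\operatorname{sign}(v_i)\,(|v_i|-\theta(v))_+.$$

This form of winner-take-all is continuous and takes values in $\Sigma(2k,m)$. Suppose $v$ is within $\Delta$ of a $k$-sparse vector. At least $k+1$ of the $2k+1$ largest entries of $v$ lie outside that vector's support, so $(k+1)\theta(v)^2\le\Delta^2$. Therefore

$$|W(v)-v|^2\le k\theta(v)^2+\Delta^2\le2\Delta^2.$$

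Consequently $|W(F(u))-z(x_u)|\le2.5D\zeta$, where $x_u$ is a net point nearest to $u$.

A $4k\times m$ Vandermonde matrix with distinct nodes is injective on $\Sigma(2k,m)$. Compose it with $W\circ F$ and apply the Borsuk–Ulam theorem. This gives a point $u$ with $W(F(u))=W(F(-u))$. Then

$$1.5\le2-2\zeta\le|z(x_u)-z(x_{-u})|\le5D\zeta=1.25,$$

a contradiction. So $k^*(n,D)>k$ whenever $n\ge(9D)^{4k+1}$. Together with $k^*\ge1$, this proves the bound. ∎

### S5. The lower bound in Theorem 3(a)

We choose a small absolute constant $\eta$, then a small $\kappa$ depending on $\eta$, and finally take $n$ large. Put $\varepsilon_0=\eta^2/10^5$. For $\varepsilon>\varepsilon_0$, the claim follows from part (b) with $D=2$. So assume $\varepsilon\le\varepsilon_0$.

Let $t$ be the largest integer with $Ct^22^t\le n$, and set

$$h=\lfloor(\varepsilon_0/\varepsilon)^2\rfloor,\quad\tau=h^{-1/2},\quad N=2^t,\quad Q=tN,\quad\lambda=\ln(N/h),\quad J=h\lambda,\quad\xi=e^{-\lambda/20}.$$

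Since $\varepsilon^2n\ge\ln^4n$, we have $\lambda\ge\frac13\ln(\varepsilon^2n)$. Thus $\lambda$ is large, and $\varepsilon^{-2}\ln(\varepsilon^2n)\lesssim J\le N$. It suffices to rule out $1\le k\le\kappa J$.

**The point set.** Define unit vectors $a_u$, called *anchors*, indexed by $u\in\{\pm1\}^t$.

- *Case A:* if $h\le t/100$, let $a_u=uu^{\mathsf T}/t\in\mathbb R^{t\times t}$.
- *Case B:* if $h>t/100$, let the $a_u$ be orthonormal.

In both cases all inner products between anchors are nonnegative. For a sequence $T=(u_1,\dots,u_h)$, put $y_T=\tau\sum_ia_{u_i}$. Then $\langle y_T,a_u\rangle\ge\tau$ for every entry $u$ of $T$. Call $T$ *typical* if $|y_T|\le2$ and at most $\xi N$ indices $u$ satisfy $\langle y_T,a_u\rangle\ge\tau/4$.

A uniform $T$ is typical with probability at least $1/4$. Indeed, $\mathbb E|y_T|^2\le2$, so the first condition fails with probability at most $1/2$. In Case B the second condition always holds, since $h\le\xi N$.

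In Case A, fix $u$ and write $\beta_i=\langle u,u_i\rangle/t$. These variables are independent and satisfy $\mathbb Ee^{t\beta_i^2/4}\le\sqrt2$. Hence

$$\Pr[\langle y_T,a_u\rangle\ge\tau/4]=\Pr\Big[\sum_i\beta_i^2\ge\tfrac14\Big]\le2^{h/2}e^{-t/16}\le e^{-t/20}\le\xi/4.$$

By Markov's inequality, the second condition fails with probability at most $1/4$.

Draw $T_1,\dots,T_Q$ independently and uniformly from the typical sequences, and write $y_j=y_{T_j}$. Divide the indices $j$ into $N$ blocks of size $t$. Fix a sample space of $O(t^2)$ sign vectors $\sigma\in\{\pm1\}^t$ whose coordinates are unbiased and four-wise independent (*27*). Let $X$ contain the origin, the anchors, the $y_j$, and the sums

$$s_\sigma=t^{-1/2}\sum_{j\in\text{block}}\sigma_jy_j$$

for every block and every $\sigma$. Then $|X|\le n$.

Call the draw *balanced* if, for each set of at most $10^{-4}N$ anchor indices, at most $Q/2$ of the $T_j$ have more than half their entries in that set. For a fixed set, each $T_j$ has more than half its entries there with probability at most $4\cdot2\cdot10^{-4}<10^{-3}$. So the draw is unbalanced with probability at most $2^N2^Q10^{-3Q/2}<1/2$.

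Suppose that a balanced draw has an embedding $z$ with distortion $1+\varepsilon$ and $k$-sparse tags. Subtract $z(0)$ from every tag. The tags are now $2k$-sparse, with $|z(a_u)|\le2$ and $|z(y_j)|\le3$. Polarization gives

$$|\langle z(v),z(w)\rangle-\langle v,w\rangle|\le3\varepsilon(|v|^2+|w|^2)\qquad(v,w\in X).\tag{4}$$

Write $v_{H^c}$ for the restriction of $v$ to the complement of a coordinate set $H$.

**Lemma 4 (shared coordinates).** *There is an integer $C_\eta$, depending only on $\eta$, for which the following objects exist: a set $G$ of anchor indices, a set $H$ of at most $K=C_\eta k$ coordinates for each block, and at least $Q/2$* good *indices $j$. For each good $j$, at least half the entries of $T_j$ lie in $G$, and*

$$|z(a_u)_{H^c}|\cdot|z(y_j)_{H^c}|\le\eta\qquad\text{for all }u\in G,$$

*where $H$ is the set for the block of $j$.*

*Proof. Case A.* Let $(u,u')$ be $\alpha$-correlated, with $1-\alpha=\eta^2/(144\cdot10^4)$. Since $\mathbb E\langle a_u,a_{u'}\rangle\ge\alpha^2$,

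$$\mathbb E|z(a_u)-z(a_{u'})|^2\le16(1-\alpha).$$

Let $H$ contain the coordinates that are nonzero in $z(a_u)$ with probability greater than $2^{-1/\rho}$. Then $|H|\le2^{1+1/\rho}k$. For $i\notin H$, (1) gives $\mathbb E(z(a_u)_i-z(a_{u'})_i)^2\ge\mathbb Ez(a_u)_i^2$. Summing over $i\notin H$,

$$\mathbb E|z(a_u)_{H^c}|^2\le16(1-\alpha).$$

So $G=\{u:|z(a_u)_{H^c}|\le\eta/3\}$ omits at most $10^{-4}N$ indices. Use this $H$ for every block. Balance supplies the good indices.

*Case B.* Let $G$ contain all indices. Fix a block, and put $V_\sigma=t^{-1/2}\sum_j\sigma_jz(y_j)$. By pairwise independence,

$$\mathbb E|z(s_\sigma)-V_\sigma|^2=\mathbb E|z(s_\sigma)|^2-\frac2{\sqrt t}\sum_j\mathbb E\,\sigma_j\langle z(s_\sigma),z(y_j)\rangle+\frac1t\sum_j|z(y_j)|^2.$$

The right side vanishes when $z$ is replaced by the identity. By (4) and $\mathbb E|s_\sigma|^2\le4$, it is therefore at most $96\varepsilon\sqrt t$. Since $t<100h$, this is at most $\eta^2/100$.

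Let $H$ contain the coordinates that are nonzero in $z(s_\sigma)$ with probability greater than $1/12$. Then $|H|\le24k$. Four-wise independence gives $\mathbb EV_{\sigma,i}^4\le3(\mathbb EV_{\sigma,i}^2)^2$. For $i\notin H$, the Cauchy–Schwarz inequality then yields

$$\mathbb E(z(s_\sigma)_i-V_{\sigma,i})^2\ge\mathbb E\big[V_{\sigma,i}^2\mathbf 1\{z(s_\sigma)_i=0\}\big]\ge\tfrac12\,\mathbb EV_{\sigma,i}^2 .$$

Summing gives $t^{-1}\sum_j|z(y_j)_{H^c}|^2\le\eta^2/50$. So at least half the indices in the block have $|z(y_j)_{H^c}|\le\eta/5$. Declare these good. ∎

**A short description of the draw.** Restrict all tags and all sets $H$ to the union of the supports of the $z(a_u)$. This preserves inner products with those vectors and the conclusion of Lemma 4. Relabel the remaining coordinates within $\{1,\dots,2kN\}$. Take $\kappa$ small enough that $K\le J$. The description has three parts.

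*1. Shared information.* Obtain $b_u$ by rounding each entry of $z(a_u)$ toward zero to a multiple of $\tau/(120\sqrt{2k})$. Then $|b_u-z(a_u)|\le\tau/120$. By (4),

$$|\langle z(y_j),b_u\rangle-\langle y_j,a_u\rangle|\le\tau/40+15\varepsilon\le\tau/20.$$

Record the $b_u$, the set $G$, the good indices, and the $N$ sets $H$. Since $k,h\le N$, each $b_u$ has at most $N^{Ck}$ possible values, and each $H$ has at most $N^{CK}$. Since $N\ln N\le Q$, this part has at most $e^{CKQ}$ possible values.

*2. For each good $j$, the part of $z(y_j)$ inside $H$.* Round its entries independently and without bias to adjacent multiples of $1/(20\sqrt J)$. Call the result $\hat v_j$. For any fixed $u$, Hoeffding's inequality shows that the inner product with $b_u$ changes by more than $\tau/10$ with probability at most $2e^{-2\lambda}$. Call $u$ *exceptional* when this happens. By Markov's inequality, some rounding makes at most $\xi N$ indices exceptional, and at most $h/4$ entries of $T_j$.

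Record that rounding. After scaling, it is an integer vector with at most $K$ coordinates and norm at most $60\sqrt J+\sqrt K\le61\sqrt J$. A volume bound gives at most $(C\sqrt{J/K})^K\le e^{C\sqrt{KJ}}$ possibilities.

*3. For each good $j$, the part of $z(y_j)$ outside $H$.* Call this part $v$. Put $b'_u=(b_u)_{H^c}$ and $\beta=\max_{u\in G}|b'_u|$. Then $\beta|v|\le\eta$, and $\beta$ is determined by part 1.

Start with $v'_j=0$. While some $u\in G$ has $|\langle v-v'_j,b'_u\rangle|>\tau/10$, add $\pm\tau b'_u/(10\beta^2)$ to $v'_j$, using the sign of that inner product. Each step lowers $|v-v'_j|^2$ by at least $\tau^2/(100\beta^2)$. So there are at most $p=100\eta^2h$ steps.

Record the multiset of signed indices used. The number of possibilities is at most

$$\binom{2N+\lfloor p\rfloor}{\lfloor p\rfloor}\le(3eN/p)^p\le e^{C\eta J}.$$

In total there are at most $\exp\big(CQ(K+\sqrt{KJ}+\eta J)\big)$ descriptions, where $C$ does not depend on $\eta$. Choosing $\eta$ and then $\kappa$ small makes this at most $e^{QJ/400}$.

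**Counting.** A description determines, for each good $j$, the list

$$L_j=\{u\in G:\ \langle\hat v_j+v'_j,b_u\rangle\ge\tau/2\}.$$

For nonexceptional $u\in G$, the inner product here is within $\tau/20+\tau/10+\tau/10=\tau/4$ of $\langle y_j,a_u\rangle$. Typicality therefore gives $|L_j|\le2\xi N$. Moreover, $L_j$ contains at least $h/2-h/4=h/4$ entries of $T_j$.

Now fix any description whose lists all have size at most $2\xi N$. A random typical sequence has at least $h/4$ entries in a given such list with probability at most

$$4\cdot2^h(2\xi)^{h/4}\le e^{-J/100},$$

because $\lambda$ is large. The $T_j$ are independent, so a random draw satisfies this for all of the description's good indices with probability at most $e^{-QJ/200}$.

By a union bound over descriptions, the probability that the draw is balanced and has an embedding is at most $e^{-QJ/400}<1/2$. The draw is balanced with probability greater than $1/2$. Hence some draw gives a set $X$ with no $k$-sparse embedding of distortion $1+\varepsilon$. ∎

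## References and Notes

1. S. Dasgupta, C. F. Stevens, S. Navlakha, *Science* **358**, 793 (2017).
2. S. Senge, A connectome test of the fly hashing algorithm, arXiv:2610.09114 (2026).
3. W. B. Johnson, J. Lindenstrauss, *Contemp. Math.* **26**, 189 (1984).
4. K. G. Larsen, J. Nelson, Optimality of the Johnson–Lindenstrauss lemma, *FOCS* (2017).
5. N. Alon, B. Klartag, Optimal compression of approximate inner products and dimension reduction, *FOCS* (2017).
6. V. Jain, The sharp dimension bound in the Johnson–Lindenstrauss lemma, arXiv:2608.13782 (2026).
7. J. Matoušek, *Comment. Math. Univ. Carolin.* **31**, 589 (1990).
8. J. Sharma, S. Navlakha, arXiv:1812.01844 (2018).
9. S. Dasgupta, T. C. Sheehan, C. F. Stevens, S. Navlakha, *Proc. Natl. Acad. Sci. U.S.A.* **115**, 13093 (2018).
10. C. H. Papadimitriou, S. S. Vempala, Random projection in the brain and computation with assemblies of neurons, *ITCS* (2019).
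11. K. Sinha, P. Ram, arXiv:2008.08685 (2020).
12. S. Dasgupta, C. Tosh, arXiv:2006.03741 (2020).
13. A. Becker, L. Ducas, N. Gama, T. Laarhoven, New directions in nearest neighbor searching with applications to lattice sieving, *SODA* (2016).
14. A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten, arXiv:1608.03580 (2016).
15. R. Motwani, A. Naor, R. Panigrahy, arXiv:cs/0510088 (2005).
16. R. Panigrahy, K. Talwar, U. Wieder, Lower bounds on near neighbor search via metric expansion, *FOCS* (2010).
17. R. O'Donnell, Y. Wu, Y. Zhou, arXiv:0912.0250 (2009).
18. A. Gupta, R. Krauthgamer, J. R. Lee, Bounded geometries, fractals, and low-distortion embeddings, *FOCS* (2003).
19. P. Carmi, S. Dolev, S. Har-Peled, M. J. Katz, M. Segal, *Algorithmica* **41**, 233 (2005).
20. C. J. Stone, *Ann. Statist.* **5**, 595 (1977).
21. P. Indyk, A. Naor, Nearest-neighbor-preserving embeddings, *ACM Trans. Algorithms* **3** (2007).
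22. T. Zhang, *J. Mach. Learn. Res.* **2**, 527 (2002).
23. N. Alon *et al.*, Ordinal embeddings of minimum relaxation, *ACM Trans. Algorithms* **4** (2008).
24. J. Nelson, H. L. Nguyen, arXiv:1211.0995 (2012).
25. V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975), chap. VIII. For the uniform statement, see also L. H. Y. Chen, X. Fang, Q.-M. Shao, *Ann. Probab.* **41**, 262 (2013).
26. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge Univ. Press, 2014), chaps. 9–10.
27. N. Alon, L. Babai, A. Itai, *J. Algorithms* **7**, 567 (1986).
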